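# Universality of Quantum Models of Classical Channels: The reverse Holevo problem contains the forward problem for real channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse Holevo problem asks how many qubits per use are needed to simulate a memoryless classical channel without shared randomness. Its classical counterpart is solved by Wyner's single-letter formula. We show that the quantum problem contains Holevo's original one for quantum channels with real Kraus operators. From any bipartite state with real rational entries, and any tolerance, we compute a finite classical channel whose optimal quantum rate equals the state's entanglement cost, up to a known offset and that tolerance. An algorithm that approximates the reverse Holevo rate within a fixed additive error would therefore compute the classical capacity of every channel with real algebraic Kraus operators. We also show that, for every block length $k$, there is a classical channel on which the best combination of $k$-letter quantum models with Wyner's random coding is strictly suboptimal. The reduction is effective but not efficient. It turns the entropy of hidden addresses into an arbitrary real local Hamiltonian.

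## I. Introduction

A quantum memory can reproduce classical statistics while storing less information than a classical one. For stochastic processes the standard construction is the $q$-machine, which stores square roots of probabilities as amplitudes [1, 2]. Such constructions give upper bounds. Much less is known about the best possible quantum model.

Loomis, Mahoney, Aghamohammadi, and Crutchfield isolated the simplest form of this question [3]. One encodes the input of a classical channel in a quantum state and measures that state to produce the output. They called the task of minimizing the intermediate system the *reverse Holevo problem*. With a classical intermediate, the optimal asymptotic rate is Wyner's common information [4, 5], an optimization over a single use of the channel. They asked for a quantum analogue, and identified the obstacle as a conflict between coherence and random coding.

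Holevo's forward problem is to find the classical capacity of a quantum channel [6]. It is known to be difficult. Entanglement between uses helps [7, 8], and recent unrefereed preprints report that the capacity is nonadditive and uncomputable [9, 10]; see the discussion in Ref. [11]. One might expect the reverse problem to be easier. Its data are a table of probabilities, and a model is free to choose its own phases, ancillas, and measurements. There is no evident way for such a table to prescribe noncommuting structure.

Earlier work does not settle this. The optimal rate is a regularized entanglement of purification [12, 13], and the cost of generating classical correlations from entanglement was also studied in Refs. [14, 15]. Chen and Winter showed how to add random coding to any quantum scheme [16]. The entanglement of purification is now known to be nonadditive on Werner states [17, 18]. Polloreno showed that visible compression of certain noncommuting ensembles needs regularization even with free shared randomness [19]. Those examples have quantum targets. For two classical bits, Negari and Baghali Khanian solved the one-copy problem and found Rényi versions to be nonadditive [20].

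We show that classical tables can prescribe noncommuting structure. Section II fixes notation and gives an example. Section III proves three main results:

1. The entanglement cost of any bipartite state with real rational entries is the reverse Holevo rate of a computable classical channel, up to a known offset and an arbitrarily small error.
2. Approximating the reverse Holevo rate within any fixed additive error suffices to compute the classical capacity of every channel with real algebraic Kraus operators.
3. For each block length, there is a classical channel on which no combination of coherence within blocks and random coding across blocks is optimal.

The first two results use a recent marginal bound on entanglement cost [11, 21]. The general plan of enforcing constraints through large linear entropy terms is borrowed from Shor's reductions among additivity problems [8].

## II. Notation and definitions

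Alphabets and Hilbert spaces are finite, and logarithms are natural. We write $H$ for Shannon entropy, $h_2$ for binary entropy, $S$ for von Neumann entropy, $D$ for relative entropy, and $I$ for mutual information. The norm $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

### A. Classical channels

A channel comes with an input distribution, so we identify it with the joint law $P$ of its input $X$ and output $Y$. Wyner's common information is

$$C(X:Y)=\min_{X-W-Y} I(XY:W).$$

### B. Quantum models of channels

An $(n,M,\epsilon)$-model assigns a state on $\mathbb C^M$ to each input word $x^n$ and measures it with a fixed POVM. The resulting joint law must be within $\epsilon$ of $P^{\otimes n}$ in $\ell^1$. The *reverse Holevo rate* $R(P)$ is the infimum of the limiting rates $\frac1n\log M$ attainable with $n\to\infty$ and $\epsilon\to0$. Unlike Ref. [3], we do not require the average memory state to be maximally mixed. Thus $R$ is the usual visible compression rate of a commuting ensemble.

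We work in the common entanglement picture. Alice holds $\mathsf A=XA'$ and Bob holds $\mathsf B=YB'$, where $A'$ and $B'$ are arbitrary ancillas. A pure state $\Psi$ *realizes* $P$ if measuring the registers $X$ and $Y$ gives the law $P$. Its entanglement is $E(\Psi)=S(\mathsf A)$.

If Bob makes a projective measurement with outcome $J$, then

$$E(\Psi)-\mathbb E\,E(\Psi_J)=I(J:\mathsf A)\in[0,H(J)].\tag{1}$$

The same holds with the parties exchanged. We call this difference the *loss* of the measurement. Expected losses add along any adaptive sequence of measurements.

An *ensemble* for $P^{\otimes n}$ is a finite family $\{p_w,\Psi_w\}$ in which $\Psi_w$ realizes some law $P_w$ and $\sum_wp_wP_w=P^{\otimes n}$. Its *cost* is

$$I(X^nY^n:W)+\sum_wp_wE(\Psi_w).\tag{2}$$

Let $F_n(P)$ be $1/n$ times the infimum of this cost. The first term pays for Wyner's random code and the second for coherence.

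Ensembles of product states give $F_1(P)\le C(X:Y)$. One-member ensembles include every single-shot quantum model. Taking tensor products gives $F_{mn}\le F_n$. Moreover,

$$R(P)=\inf_nF_n(P).\tag{3}$$

Indeed, $R(P)$ is the regularized least entanglement of a realization of $P^{\otimes n}$ [12, 13], so $R\ge\inf_nF_n$. Chen and Winter proved that $R(P)-H(P)$ is convex [16]. Applying this to $P^{\otimes n}$ gives $R\le F_n$.

### C. Entanglement cost and the forward problem

The entanglement of formation $E_F(\rho)$ is the least average entanglement of a pure-state decomposition of $\rho$. The entanglement cost is $E_C(\rho)=\inf_n\frac1nE_F(\rho^{\otimes n})$. It is the rate of entanglement needed to prepare $\rho$ by local operations and classical communication [22].

Both quantities are convex, invariant under complex conjugation, and nonincreasing under local channels [23]. In addition, $E_F$ is nonincreasing on average under local measurements. Both are continuous, with an explicit modulus in each dimension [24].

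Let $\Phi$ be the Bell state $(|00\rangle+|11\rangle)/\sqrt2$. Appending $\Phi$ adds $\log2$ to both quantities, since every vector in the support of $\rho\otimes\Phi$ has $\Phi$ as a factor.

For a state $\omega$ of $n$ bipartite pairs, write $\omega_{\rm av}$ for the average of its $n$ pair marginals. Schmitt [11, Eq. (3)] and Mazzola, Renner, and Sutter [21, Cor. 2.4] proved that a state whose $n$ pair marginals all equal $\rho$ has entanglement cost at least $nE_C(\rho)$. Randomly permuting the pairs does not increase $E_F$, so

$$E_F(\omega)\ge nE_C(\omega_{\rm av}).\tag{4}$$

The classical capacity of a quantum channel $\mathcal N$ with Stinespring isometry $U$ is [11, Thm. 2.1]

$$C(\mathcal N)=\max_\rho\big[S(\mathcal N(\rho))-E_C(U\rho U^\dagger)\big].\tag{5}$$

### D. Example

Fix a small $\kappa>0$. A *cell* holds a symbol from $\{*,0,1\}$. Its background law is $\mu(*)=1-\kappa$ and $\mu(0)=\mu(1)=\kappa/2$. Put

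$$|\Omega\rangle=\sqrt{1-\kappa}\,|*\rangle+\sqrt{\kappa/2}\,\big(|0\rangle+|1\rangle\big).$$

We call a cell *excited* when it is found orthogonal to $\Omega$.

Alice has a table of $T$ cells and Bob has a uniform address $u$. Cell $u$ holds a fair bit, and the other cells follow $\mu$ independently. To realize this channel, superpose over $u$, placing $\Omega$ in the other cells and $\phi_\pm=(|0\rangle\pm|1\rangle)/\sqrt2$ in cell $u$.

Let Alice measure whether any cell is excited. If none is, the state is a product. Otherwise it has entanglement $\log T$. By Eq. (1), the original entanglement is within $h_2(\kappa)$ of

$$\big(1-|\langle\Omega|\phi_\pm\rangle|^2\big)\log T.$$

The two signs realize the same channel, but their costs differ by about $\kappa\log T$. A hidden address thus assigns an energy to a phase. That energy can be large even when $\kappa$ is tiny.

## III. Quantum Model Universality

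One address can only reward equal phases. We show that correlated addresses produce couplings of either sign, and that every model of the channel must pay the resulting energy.

### A. Construction: Hamiltonians from hidden addresses

**Result 1 (Hidden Hamiltonians).** *Let $P_0$ be a rational distribution on $[q]\times[q]$. Let $\Gamma=\Gamma_A\otimes1+1\otimes\Gamma_B$, where $\Gamma_A$ and $\Gamma_B$ are real symmetric $q\times q$ matrices with algebraic entries. Given a rational $\delta>0$, one can compute a rational distribution $P$ and a rational number $a_0$ such that the following hold for every $n$.*

*(i) If an ensemble for $P_0^{\otimes n}$ has cost $nr$ and average state $\tau$ on its outcome registers, then*

$$F_n(P)\le a_0+r+\operatorname{Tr}\tau_{\rm av}\Gamma+\delta.$$

*(ii) There is a state $\tau$ on $(\mathbb C^q\otimes\mathbb C^q)^{\otimes n}$ with diagonal $Q^{\otimes n}$, where $\|Q-P_0\|_1\le\delta$, such that*

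$$F_n(P)\ge a_0+\tfrac1nE_F(\tau)+\operatorname{Tr}\tau_{\rm av}\Gamma-\delta.$$

The construction has one rational parameter $\kappa\le1/16$. Throughout the proof, $O(\cdot)$ and $o(1)$ refer to $\kappa\to0$ with $P_0$ and $\Gamma$ fixed. All such bounds are effective and independent of $n$, so a suitable $\kappa$ can be computed from $\delta$.

Alice has $L=2q$ tables, indexed by $l\in[q]\times\{1,2\}$. Encode $x\in[q]$ as the word $b(x)\in\{0,1\}^L$ that has ones exactly at $(x,1)$ and $(x,2)$. Distinct words $b(x)$ and $b(x')$ differ exactly on the four tables in

$$\Delta_{xx'}=\{x,x'\}\times\{1,2\}.$$

Addresses are built from independent *keys*. A key for the pair $\{x,x'\}$ gives one symbol of $\mathbb F_3$ to each table in $\Delta_{xx'}$. With $s$ and $s'$ independent and uniform in $\mathbb F_3$, there are two kinds:

- A *repetition key* gives $(s,s,s,s)$.
- A *line key* gives $(s,s',s+s',s-s')$. Any two of these symbols are independent and determine the others.

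We choose the numbers of keys below. The *label* $c$ is the collection of all keys. The address $u_l(c)$ is the string of symbols given to table $l$, and that table has one cell for each possible address. For a set $Z$ of tables, put

$$K(Z)=H\big((u_l)_{l\in Z}\big).$$

Addresses are linear functions of a uniform label. Hence each attainable value of $(u_l)_{l\in Z}$ is consistent with exactly $e^{H(c)-K(Z)}$ labels.

Now consider $L$ cells, one from each table. Let $\Pi_l$ project cell $l$ onto $\Omega$, and let $\Pi_Z=\prod_{l\in Z}\Pi_l$. Define

$$N_Z=\prod_{l\in Z}(1-\Pi_l)\prod_{l\notin Z}\Pi_l,\qquad K_A=\sum_ZK(Z)\,N_Z.$$

A repetition key on $\Delta=\Delta_{xx'}$ contributes $\min(|Z\cap\Delta|,1)\log3$ to $K(Z)$. A line key contributes $\min(|Z\cap\Delta|,2)\log3$. Their contributions to $K_A$ are, respectively,

$$(1-\Pi_\Delta)\log3\qquad\text{and}\qquad\Big(2-\sum_{l\in\Delta}\Pi_{\Delta\setminus l}+2\Pi_\Delta\Big)\log3.\tag{6}$$

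Compress these operators to the *code space* spanned by the vectors $|b(x)\rangle$, which we identify with $\mathbb C^q$. Every matrix element of $\Pi_l$ between bits equals $\kappa/2$. Since distinct code words differ in four places, $\Pi_{\Delta\setminus l}$ compresses to a multiple of the identity. The operator $\Pi_\Delta$ compresses to

$$(\kappa/2)^4\big(1+|x\rangle\langle x'|+|x'\rangle\langle x|\big).$$

Put $\beta=(\kappa/2)^4\log3$. Apart from a multiple of the identity, a repetition key adds $-\beta$ to the entries $(x,x')$ and $(x',x)$, while a line key adds $2\beta$. We can therefore match every off-diagonal entry of $\Gamma_A$ to within $2\beta$, using $O(\kappa^{-4})$ keys. In particular,

$$\|K_A\|\le H(c)=O(\kappa^{-4}).$$

Build Bob's tables, their label $c'$, and the operator $K_B$ from $\Gamma_B$ in the same way. The diagonal part of $\Gamma$ has a known expectation under $P_0$. We can thus compute $a_0$ such that every state $\tau$ on the two code spaces satisfies

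$$\operatorname{Tr}\tau(K_A+K_B)=a_0+\operatorname{Tr}\tau\Gamma+O\big(\kappa^4+\|\operatorname{diag}\tau-P_0\|_1\big).\tag{7}$$

**The channel $P$.** Draw $(x,y)\sim P_0$ and the labels $c$ and $c'$ independently. In Alice's table $l$, *plant* the bit $b_l(x)$ in cell $u_l(c)$. Fill all other cells independently from $\mu$, and call the resulting tables $t$. Form Bob's tables $t'$ from $y$ and $c'$ likewise. The input and output are

$$X=(t,c'),\qquad Y=(t',c).$$

So each party holds the addresses of the other's planted cells.

### B. Achievability: An upper bound

*Proof of Result 1(i).* Let $J_c$ be the isometry that places $L$ given cells at the addresses $u_l(c)$ and fills the other cells with $\Omega$. Let $\psi$ be a member of the given ensemble. In each letter, superpose uniformly over $c$ and $c'$ and apply $J_c\otimes J_{c'}$, giving $c$ to Bob and $c'$ to Alice. Call the result $\widehat\psi$.

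The states $\widehat\psi$ form an ensemble for $P^{\otimes n}$. Their outcomes arise from the old outcomes through a fixed classical channel, so the first term of Eq. (2) does not increase.

In letter $i$, let Alice measure the set $Z_i$ of tables that contain an excitation. Let Bob likewise measure $Z_i'$. Outcome $Z$ replaces $J_c$ by $J_cN_Z$. This operator depends on $c$ only through $(u_l)_{l\in Z}$, and different values of those addresses give orthogonal ranges. The state after measurement is therefore locally equivalent to the product of two states:

- a maximally entangled state with entropy $\sum_i[K(Z_i)+K'(Z_i')]$, where $K'$ is Bob's analogue of $K$;
- the normalized vector $\big(\bigotimes_iN_{Z_i}\otimes N_{Z_i'}\big)\psi$.

The second state results from local measurements on $\psi$, so its average entanglement is at most $E(\psi)$. Each planted cell is unexcited with probability at most $\kappa$. The outcomes thus have total entropy at most $2Lnh_2(\kappa)$. Equation (1) gives

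$$E(\widehat\psi)\le E(\psi)+\sum_i\langle\psi|(K_A+K_B)_i|\psi\rangle+2Lnh_2(\kappa).$$

Average over the ensemble and apply Eq. (7). ∎

### C. Asymptotics: A lower bound

A general model need not leave its background cells in the state $\Omega$. It may entangle them with ancillas, or give them phases depending on all $n$ letters. We first restore a common reference by local isometries. We then account for the entanglement spent on addresses.

Fix an ensemble for $P^{\otimes n}$ with cost at most $n(F_n(P)+\kappa)$. The variables $X$ and $Y$ are independent given $(x,y,c,c')$, so this cost is $O(\kappa^{-4})n$. Give each party a copy of $w$, forming

$$\Psi=\sum_w\sqrt{p_w}\,|w\rangle|w\rangle\Psi_w.$$

Since $E(\Psi)=H(W)+\sum_wp_wE(\Psi_w)$, we have

$$\text{cost}=E(\Psi)-H(W|X^nY^n).\tag{8}$$

**Lemma 1.** *Local isometries take $\Psi$ to a state $\Psi'$ with the following properties.*

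*(a) The joint law of $W$, the labels, and the tables changes only by independent resampling of cells from $\mu$. The resampling probability is at most $\kappa^{10}$ and is the same for all cells of one party.*

*(b) The expected total number of excited cells is $O(\kappa^{-14})n$.*

*Proof.* We construct Alice's isometry. Bob's is analogous, and neither isometry affects the other party's reduced state.

Let $t$ now denote all of Alice's tables in all letters, and let $z=(w,c'^n)$. Let $\rho_{t,z}$ be Bob's unnormalized state given these values. With $\mu(t)$ the product background law, define

$$f(t)=\mu(t)^{-1}\bigoplus_z\rho_{t,z}.$$

Write $\mathbb E_u$ for averaging cell $u$ over $\mu$, and $\mathbb E$ for averaging all cells. If Alice resamples each cell with probability $1-e^{-s}$, then $f$ becomes

$$f_s=\exp\Big(-s\sum_u(1-\mathbb E_u)\Big)f.$$

She can do this isometrically, keeping the old contents in her ancilla. Put

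$$\mathcal D(s)=\mathbb E\operatorname{Tr}f_s\log f_s-\operatorname{Tr}(\mathbb Ef)\log(\mathbb Ef)\ge0.$$

Initially, $\mathcal D(0)=D(P_t\|\mu)+I(t:z\mathsf B)$, where $P_t$ is the law of $t$. The first term is at most $nL\log(2/\kappa)$. Since $t$ is independent of $c'^n$, the second equals

$$I(t:W|c'^n)+I(t:\mathsf B|Wc'^n)\le I(X^nY^n:W)+S(\mathsf B|W).$$

The right side is the cost of the ensemble. Hence $\mathcal D(0)=O(\kappa^{-4})n$.

For $s>0$, all the operators $f_s(t)$ have the same support. Differentiating gives

$$\begin{aligned}
-\mathcal D'(s)&=\sum_u\mathbb E\operatorname{Tr}(f_s-\mathbb E_uf_s)(\log f_s-\log\mathbb E_uf_s)\\
&\ge\sum_u\mathbb E\big\|\sqrt{f_s}-\sqrt{\mathbb E_uf_s}\big\|_2^2\\
&\ge\sum_u\mathbb E\big\|\sqrt{f_s}-\mathbb E_u\sqrt{f_s}\big\|_2^2 .
\end{aligned}\tag{9}$$

Each term in the first line is a sum of two relative entropies of normalized states. The first inequality then follows from $D(\rho\|\sigma)\ge-2\log\operatorname{Tr}\sqrt\rho\sqrt\sigma\ge\|\sqrt\rho-\sqrt\sigma\|_2^2$. The second holds because $\mathbb E_u$ is the orthogonal projection onto functions that do not depend on cell $u$.

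Integrating Eq. (9), we find $s\in(0,\kappa^{10}]$ at which its last line is $O(\kappa^{-14})n$. Alice resamples with this $s$.

Finally, conditioned on the new value of $(t,z)$, her ancilla purifies Bob's state. An isometry controlled by $(t,z)$ turns this into the canonical square-root purification. Such an isometry leaves the measured law unchanged. The state becomes $\sum_t\sqrt{\mu(t)}\,|t\rangle\,|\sqrt{f_s(t)}\rangle$, and its expected number of excited cells is exactly the last line of Eq. (9). ∎

Lemma 1 lets Alice narrow an address down to a list whose length is polynomial in $1/\kappa$. Used alone, it would leave an error of order $\log(1/\kappa)$. The next lemma removes that error. It shows that confusion about where the planted cell lies is paid for by entanglement of the background cells.

Put

$$\eta=4\sqrt\kappa,\qquad\zeta=\frac{2\pi^2}{\log(1/\kappa)}+\eta\Big(2+\log\frac1\eta\Big).$$

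Both tend to zero with $\kappa$.

**Lemma 2.** *In a pure bipartite state, let Alice's side include cells $(t_u)_{u\in\mathcal U}$. Let Bob have an observable $U$ with values in $\mathcal U\cup\{\varnothing\}$. Put $p=\Pr[U\ne\varnothing]$, and suppose that*

$$\Pr[t_u\ne*\mid U=\varnothing]\le\kappa\ \text{ for all }u,\qquad\Pr[t_U=*\mid U\ne\varnothing]\le\kappa.$$

*Bob measures only whether $U=\varnothing$. If it is, Alice measures all these cells. The total expected loss is at least $(1-\eta)h_2(p)-\zeta p$.*

*Proof.* We may assume $0<p<1$. View the two unnormalized branches of Bob's measurement as matrices: $\psi_0$ for $U=\varnothing$ and $\psi_1$ otherwise. Alice's corresponding states are $A_j=\psi_j\psi_j^\dagger$. Let $J$ be Bob's outcome. By Eq. (1), the total loss is

$$h_2(p)-S(J|\mathsf A)+\ell,\qquad\ell=(1-p)\,I(t:\mathsf B\mid U=\varnothing).\tag{10}$$

We must bound $S(J|\mathsf A)$ in terms of $\ell$. Frenkel's formula [25] states that, for positive semidefinite matrices,

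$$\operatorname{Tr}\rho(\log\rho-\log\sigma)=\operatorname{Tr}(\rho-\sigma)+\int_{\mathbb R}\frac{\operatorname{Tr}\big((1-s)\rho+s\sigma\big)_-}{|s|(s-1)^2}\,ds .$$

Here $(\cdot)_\pm$ denote the positive and negative parts. Apply the formula with $\sigma=A_0+A_1$ to $\rho=A_0$ and to $\rho=A_1$, and add. This gives

$$S(J|\mathsf A)=\int_0^\infty\frac{e(r)}{r(1+r)}\,dr,\qquad e(r)=rp-\operatorname{Tr}(rA_1-A_0)_+\le1.\tag{11}$$

Fix $r$ and put $B=(rA_1-A_0)_+$, so that $rA_1\le A_0+B$. The next step is a form of the Datta–Renner smoothing argument [26]. By Douglas' factorization lemma [27], there are contractions $G$ and $G'$ with

$$\sqrt r\,\psi_1=\psi_0G+\sqrt B\,G'.$$

Thus $\|\sqrt r\,\psi_1-\psi_0G\|_2^2\le\operatorname{Tr}B$. Expanding, with $\nu=\|\psi_0G\|_2^2$, we get

$$e(r)\le2\sqrt r\,|\langle\psi_1,\psi_0G\rangle|-\nu.\tag{12}$$

Let $T_u$ be Alice's projector onto $t_u\ne*$. Let $Q_u$ be Bob's projector onto $U=u$, acting on the right. The map $\mathcal T(\psi)=\sum_{u\in\mathcal U}T_u\psi Q_u$ is an orthogonal projection. By hypothesis, $\|(1-\mathcal T)\psi_1\|_2^2\le\kappa p$.

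Next we bound $\nu'=\|\mathcal T(\psi_0G)\|_2^2$. The operators $GQ_uG^\dagger$ define a measurement by Bob, which we complete with a failure outcome. Apply it to the normalized branch $\psi_0$, and call the result $\hat u$.

Consider the event that $\hat u\in\mathcal U$ and $t_{\hat u}\ne*$. It has probability $\nu'/(1-p)$. Under the product of the marginals of $t$ and $\hat u$, its probability is at most $\kappa\nu/(1-p)$. Also, $I(t:\hat u)\le\ell/(1-p)$. The variational formula for relative entropy, tested on $\theta$ times the indicator of this event, gives

$$\theta\nu'\le\ell+e^\theta\kappa\nu.$$

With $\theta=\frac12\log(1/\kappa)\ge1$, we obtain $\nu'\le\ell/\theta+\sqrt\kappa\,\nu$. Therefore

$$|\langle\psi_1,\psi_0G\rangle|\le\sqrt{p\nu'}+\sqrt{\kappa p\nu}\le\sqrt{p\ell/\theta}+2\kappa^{1/4}\sqrt{p\nu}.$$

Insert this in Eq. (12), maximize over $\nu$, and use $e(r)\le1$:

$$e(r)\le2\sqrt{rp\ell/\theta}+\min(1,\eta pr).$$

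Equation (11) now yields

$$\begin{aligned}
S(J|\mathsf A)&\le2\pi\sqrt{p\ell/\theta}+\eta p\Big(2+\log\frac1{\eta p}\Big)\\
&\le\ell+\zeta p+\eta h_2(p).
\end{aligned}$$

The last step uses $2\pi\sqrt{p\ell/\theta}\le\ell+\pi^2p/\theta$. Substitution in Eq. (10) proves the lemma. ∎

*Proof of Result 1(ii).* Start from the state $\Psi'$ of Lemma 1. Assign every cell of every table, independently and uniformly, to one of $M=\lceil\kappa^{-19}\rceil$ *buckets* of that table. The bucket containing the planted cell is the *true* bucket. A *false alarm* is an excited cell that lies in a true bucket but is not planted.

Labels and excitations are commuting observables, and their joint law in $\Psi'$ does not depend on the assignment. We can therefore fix an assignment for which the expected number of false alarms is

$$O(\kappa^{-14})\,n/M=O(\kappa^5)\,n.\tag{13}$$

Let $\sigma$ be the average state of all planted cells after the labels of $\Psi'$ are measured. Let $\sigma_i$ be its marginal on letter $i$. We measure $\Psi'$ in three stages and add the losses.

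*Stage 1: Find the true buckets.* Go through the tables of both parties in all letters. For each table, the holder of its address tests the buckets in order until the true one is found. After each negative answer, the owner of the table measures the cells of that bucket.

Only background cells are measured. Given the answers so far, their contents are independent of the labels and of all unmeasured cells. A planted cell holds $*$ with probability at most $\kappa^{10}$. So Lemma 2 applies at every step, with $U$ equal to the address if it lies in the current bucket and to $\varnothing$ otherwise.

Let $g$ and $g'$ list the true buckets of Alice's and Bob's tables. By the chain rule, the expected terms $h_2(p)$ sum to $H(g)+H(g')\le2Ln\log M$. The expected terms $p$ sum to one for each table. Since $\eta\log M$ and $\zeta$ both vanish with $\kappa$, the loss is at least

$$H(g)+H(g')-o(1)n.\tag{14}$$

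This stage commutes with measuring the labels, and it never touches a true bucket. So it does not change the average joint state of the measured labels and the true buckets. In particular, Eq. (13) and the state $\sigma$ are unaffected.

*Stage 2: Measure the labels.* Bob measures $c^n$. Given the record of Stage 1, this variable has entropy $H(c^n|g)=nH(c)-H(g)$. By Eq. (1) and Holevo's bound, the loss is at least the information about $c^n$ that Alice could obtain by testing the cells of her true buckets for excitation. This test serves only to bound the loss and is not performed.

Let $\varphi_i$ be the probability of a false alarm in her tables for letter $i$. Let $Z_i$ be the set of tables whose planted cell is excited. If there is no false alarm, her test reveals $Z_i$ and all the addresses of those tables. This leaves at most $e^{H(c)-K(Z_i)}$ possible labels. Her conditional entropy for $c_i$ is thus at most

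$$h_2(\varphi_i)+\varphi_iH(c)+H(c)-\mathbb E\,K(Z_i).$$

Here $\mathbb E\,K(Z_i)=\operatorname{Tr}\sigma_iK_A$. By Eq. (13), concavity of $h_2$, and $H(c)=O(\kappa^{-4})$, the first two terms sum to $o(1)n$. The loss is therefore at least

$$\sum_i\operatorname{Tr}\sigma_iK_A-H(g)-o(1)n.\tag{15}$$

Alice then measures $c'^n$. The same bound holds with $K_B$ and $g'$.

*Stage 3: Measure $W$.* Both parties hold a copy, so the loss is the entropy of $W$ given the record. The record arises from the original $X^nY^n$ through a channel that does not depend on $W$. Hence this loss is at least $H(W|X^nY^n)$.

Each party can now discard everything except its planted cells. By monotonicity and convexity, the average remaining entanglement is at least $E_F(\sigma)$. Add the losses, noting that $H(g)$ and $H(g')$ cancel. Equation (8) gives

$$\text{cost}\ge E_F(\sigma)+\sum_i\operatorname{Tr}\sigma_i(K_A+K_B)-o(1)n.\tag{16}$$

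Finally, in each letter, let each party test whether its planted cells lie in the code space, and substitute a fixed code word on failure. This produces a state $\tau$ with $E_F(\tau)\le E_F(\sigma)$. By Lemma 1(a), its diagonal is $Q^{\otimes n}$ with $\|Q-P_0\|_1=O(\kappa^{10})$.

Each test fails with probability $O(\kappa^{10})$, so gentle measurement gives $\|\tau_i-\sigma_i\|_1=O(\kappa^5)$. Replacing $\sigma_i$ by $\tau_i$ in Eq. (16) thus changes each trace by $O(\kappa)$. Equation (7) completes the proof. ∎

### D. Reduction from entanglement cost

Result 1 lets a classical channel confine each party to a chosen real subspace. We choose the subspace so that reading the classical outcome performs tomography on a quantum system.

For a real state $\rho$, let $E^{(k)}(\rho)$ be the minimum of $\frac1kE_F(\sigma)$ over states $\sigma$ of $k$ pairs that satisfy

$$\operatorname{Tr}\sigma(O_1\otimes\cdots\otimes O_k)=\prod_i\operatorname{Tr}\rho O_i\quad\text{for all real symmetric }O_1,\dots,O_k.\tag{17}$$

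For $k=1$, this condition says that $(\sigma+\overline\sigma)/2=\rho$. Convexity then gives $E^{(1)}(\rho)=E_F(\rho)$.

**Theorem 1.** *Given a bipartite state $\rho$ with real rational entries, an integer $k\ge1$, and a rational $\delta\in(0,1)$, one can compute a rational classical distribution $P$ and an explicit number $a$ such that*

$$|R(P)-a-E_C(\rho)|\le\delta\tag{18}$$

*and*

$$E^{(k)}(\rho)-\delta\le F_k(P)-a\le\tfrac1kE_F(\rho^{\otimes k})+\delta.\tag{19}$$

*Proof.*

*The measurement.* Pad both local dimensions of $\rho$ to the same power of two and append a Bell pair $\Phi$. Call the resulting local dimension $d$. Give each party a further maximally mixed ancilla of dimension $d$. The whole state, $\widetilde\rho$, has local dimension $d^2$.

Choose a rational $\epsilon\in(0,1)$ with $2\epsilon\log d\le\delta/2$. Let $v_1,\dots,v_q$ list the following real vectors in $\mathbb C^d\otimes\mathbb C^d$:

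- $\sqrt{1-\epsilon}$ times the members of the basis of products of Bell states between system and ancilla;
- the vectors $\sqrt{\epsilon/4d^2}\,(e_i\pm e_j)$, for both signs and all ordered pairs of standard basis vectors.

Then $\sum_xv_xv_x^T=1$, and the matrices $v_xv_x^T$ span all real symmetric matrices. Define

$$V=\sum_x|x\rangle v_x^T,\qquad P_0(x,y)=\langle v_x\otimes v_y|\widetilde\rho|v_x\otimes v_y\rangle,\qquad\Gamma_A=\Gamma_B=\lambda(1-VV^T).$$

The map $V$ is an isometry and $P_0$ is rational. Apply Result 1 with a tolerance $\delta'\le\delta/2$, and put $a=a_0+\log2$. We fix $\lambda$ and $\delta'$ below.

*The upper bound.* Take an optimal pure-state decomposition of $\rho^{\otimes n}$, indexed by $W$. Append the Bell pairs and local purifications of the ancillas. Then apply $V$ on each side in each letter. This gives an ensemble for $P_0^{\otimes n}$ with zero energy and average entanglement $E_F(\rho^{\otimes n})+n\log2$.

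Each local measurement returns a vector of the second type with probability $\epsilon$, independently of $W$. With a maximally mixed ancilla, each outcome of the first type corresponds to an effect on the system proportional to the identity. Such outcomes carry no information. Conditioning on the types and applying Holevo's bound, the first term of Eq. (2) is at most $2\epsilon n\log d$. Result 1(i) now gives, for every $n$,

$$F_n(P)\le a+\tfrac1nE_F(\rho^{\otimes n})+\delta.\tag{20}$$

*Tomography.* Call a state of $j$ pairs, each of local dimension $d^2$, *exact* if measuring it with the vectors $v_x$ gives $P_0^{\otimes j}$. An exact state agrees with $\widetilde\rho^{\otimes j}$ on every product of real symmetric local operators.

This includes the Pauli stabilizers $X\otimes X$ and $Z\otimes Z$ of each Bell pair. After the ancillas are discarded, an exact state therefore has the form $\sigma\otimes\Phi^{\otimes j}$.

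A real symmetric operator on one pair is a sum of terms $O\otimes O'$, where $O$ and $O'$ are real and either both symmetric or both antisymmetric. For the antisymmetric case, let $J=|0\rangle\langle1|-|1\rangle\langle0|$. Then $O\otimes J$ and $O'\otimes J$ are real symmetric, and $\langle\Phi|J\otimes J|\Phi\rangle=1$. This is the reference-qubit device of real simulation [28]. It follows that $\sigma$ satisfies Eq. (17) for $j$ pairs. Hence exact states $\omega$ satisfy

$$E_C(\omega)\ge E_C(\rho)+\log2\quad(j=1),\qquad\tfrac1kE_F(\omega)\ge E^{(k)}(\rho)+\log2\quad(j=k).\tag{21}$$

By compactness, a state whose outcome law is close enough to $P_0^{\otimes j}$ is as close as we like to an exact state. By continuity, there is $\xi>0$ such that Eq. (21) holds with error $\delta/2$ whenever the outcome law is within $\xi$ of $P_0^{\otimes j}$. A valid $\xi$ can be computed: the continuity moduli are explicit, and for given rational tolerances the compactness assertion is a decidable sentence about the real numbers.

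*The lower bound.* Fix $n$ and take $\tau$ from Result 1(ii). Comparison with Eq. (20) shows that $\operatorname{Tr}\tau_{\rm av}\Gamma\le\log d+2$. So the weight of $\tau_{\rm av}$ outside the range of $V\otimes V$ is at most

$$\vartheta=(\log d+2)/\lambda.$$

On each side and in each letter, test for the range of $V$. Apply $V^T$ on success and substitute a fixed state on failure. The resulting state $\omega$ has $E_F(\omega)\le E_F(\tau)$.

By gentle measurement, the outcome law of $\omega_{\rm av}$ is within $\delta'+O(\sqrt\vartheta)$ of $P_0$. When $n=k$, the outcome law of $\omega$ is within $k\delta'+O(\sqrt{k\vartheta})$ of $P_0^{\otimes k}$. The implied constants here are absolute. Choose $\lambda$ and $\delta'$ to make both errors at most $\xi$. This choice does not depend on $n$.

Since $\Gamma\ge0$, Result 1(ii) and Eqs. (4) and (21) give, for every $n$,

$$F_n(P)\ge a_0+\tfrac1nE_F(\omega)-\delta'\ge a_0+E_C(\omega_{\rm av})-\delta'\ge a+E_C(\rho)-\delta.$$

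Together with Eqs. (3) and (20), this proves Eq. (18). For $n=k$, use the second bound in Eq. (21) instead. That proves Eq. (19). ∎

### E. Consequences: Capacity and block length

**Result 2 (The forward problem from the reverse).** *Suppose an oracle returns $R(P)$, within a fixed additive error, for every rational $P$. With it, one can compute to any accuracy the classical capacity of every quantum channel with real algebraic Kraus operators. The same holds for $\mathcal N\otimes\overline{\mathcal N}$ whenever $\mathcal N$ has complex algebraic Kraus operators.*

*Proof.* Let $\rho$ be a real rational state. Apply Theorem 1 to $\rho^{\otimes m}$, query the oracle, subtract $a$, and divide by $m$. This gives $E_C(\rho)$ with error of order $1/m$. By continuity, the same can be done for real algebraic states.

If the Stinespring isometry is real, the objective in Eq. (5) is concave and invariant under conjugation. It is therefore maximized at a real input. A finite net of real inputs gives the capacity to any accuracy.

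For the last claim, $U\otimes\overline U$ is the map $O\mapsto UOU^\dagger$. Its matrix is real in orthonormal bases of Hermitian operators, and these bases can be chosen separately for the input, output, and environment. ∎

Additivity transfers as well. The proof of Eq. (20) treats each letter separately. It therefore also applies when half the letters use the construction for $\rho$ and half use that for another real rational state $\rho'$. This gives

$$R(P\otimes P')\le a+a'+E_C(\rho\otimes\rho')+2\delta.$$

If $R$ were additive, as Wyner's quantity is, Eq. (18) and continuity would make $E_C$ additive on all real states.

The last result shows that coherence within fixed blocks, combined with random coding across them, is not enough.

**Result 3 (No fixed block length suffices).** *For every $k$, there is a finite classical channel $P$ with*

$$R(P)<\min_{j\le k}F_j(P).$$

*If entanglement cost is nonadditive on some pair of states, real or complex, then for every $k$ this gap can be made arbitrarily large.*

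*Proof.* Since $F_{k!}\le F_j$ for $j\le k$, it suffices to separate $R$ from $F_k$ for each $k$.

By the theorems of Hastings and Shor [7, 8], there are states $\tau_1$ and $\tau_2$ with

$$E_C(\tau_1\otimes\tau_2)\le E_F(\tau_1\otimes\tau_2)<E_F(\tau_1)+E_F(\tau_2).$$

Let $\tau$ be the uniform mixture of $\tau_1,\overline\tau_1,\tau_2,\overline\tau_2$, with orthogonal flags given to both parties. Use the flag $|j\rangle(|0\rangle+i|1\rangle)/\sqrt2$ for $\tau_j$, and its conjugate for $\overline\tau_j$. Then $\tau$ is real.

Measuring the flags gives $E_F(\tau)\ge\frac12[E_F(\tau_1)+E_F(\tau_2)]$. To prepare many copies of $\tau$, the parties can draw the flags first. They then prepare $\tau_1$ jointly with $\tau_2$, and $\overline\tau_1$ jointly with $\overline\tau_2$. Hence

$$E_C(\tau)\le\tfrac12E_C(\tau_1\otimes\tau_2)<E_F(\tau).$$

By continuity, we may take $\tau$ to be rational.

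Add a new level $|\bot\rangle$ on each side. For a small rational $p>0$, put

$$\rho=p\,\tau+(1-p)\,|\bot\bot\rangle\langle\bot\bot|.$$

Convexity gives $E_C(\rho)\le pE_C(\tau)$.

Let $\sigma$ satisfy Eq. (17), and measure locally which pairs are at the new level. With probability $p(1-p)^{k-1}$, only pair $i$ is not. By Eq. (17), its conditional state then has real part $\tau$, and so has entanglement of formation at least $E_F(\tau)$. Summing over $i$ gives

$$E^{(k)}(\rho)\ge p(1-p)^{k-1}E_F(\tau).$$

Theorem 1 now provides a channel with

$$F_k(P)-R(P)\ge p\big[(1-p)^{k-1}E_F(\tau)-E_C(\tau)\big]-2\delta.$$

The right side is positive when first $p$ and then $\delta$ are chosen small enough.

Finally, suppose that $E_C(\rho_1\otimes\rho_2)<E_C(\rho_1)+E_C(\rho_2)$. Take $\tau_j=\rho_j^{\otimes m}$, so that $E_F(\tau_j)\ge mE_C(\rho_j)$. For one fixed small $p$, the bracket then grows linearly in $m$. ∎

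The hypothesis of the last statement is derived in Ref. [11] from the nonadditivity reported in Ref. [9].

## IV. Concluding remarks

Wyner's theorem reduces the classical simulation of a channel to a finite optimization over one letter. We examined whether the quantum simulation of the same channel can be comparably simple, and found that:

1. Reverse Holevo rates of classical channels reproduce the entanglement cost of every real rational state, up to a known offset and any chosen error.
2. Any algorithm for these rates also solves Holevo's forward problem for channels with real algebraic Kraus operators.
3. No single block length makes the combination of coherent models and Wyner coding optimal for all classical channels.

The mechanism is that correlated addresses attach a cost to the phases of a model. That cost can be made large enough to force a chosen noncommuting measurement on every nearly optimal model.

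We have not proved that $R$ is uncomputable or nonadditive. Uncomputability would follow if the channels of Ref. [10] can be taken real. Nonadditivity would follow from a real counterexample to the additivity of $E_C$. We do not know whether the reported examples have these properties. Our construction cannot simply drop the restriction, because conjugating a model leaves its classical statistics unchanged.

The alphabets in the reduction are very large, so it says nothing about running time or about small channels. It would be useful to know the smallest channel with $R<F_1$. For stochastic processes, a generator must keep its memory small at every time at once. A version of Result 1 for several successive cuts could show how much that requirement adds to the cost of the channel from past to future.

## References

[1] M. Gu, K. Wiesner, E. Rieper, and V. Vedral, Nat. Commun. **3**, 762 (2012).

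[2] J. R. Mahoney, C. Aghamohammadi, and J. P. Crutchfield, Sci. Rep. **6**, 20495 (2016).

[3] S. P. Loomis, J. R. Mahoney, C. Aghamohammadi, and J. P. Crutchfield, "Optimizing quantum models of classical channels: The reverse Holevo problem," arXiv:1709.08101.

[4] A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975).

[5] P. Cuff, "Communication requirements for generating correlated random variables," arXiv:0805.0065.

[6] A. S. Holevo, IEEE Trans. Inf. Theory **44**, 269 (1998); B. Schumacher and M. D. Westmoreland, Phys. Rev. A **56**, 131 (1997).

[7] M. B. Hastings, Nat. Phys. **5**, 255 (2009).

[8] P. W. Shor, Commun. Math. Phys. **246**, 453 (2004).

[9] J. Wang, "Classical capacity of quantum channels is extensively superadditive," Hexagon:2612.00345 (2026), as cited in Ref. [11].

[10] J. Wang, "Noncomputability of quantum, private and classical capacities," Hexagon:2612.02176 (2026), as cited in Ref. [11].

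[11] L. Schmitt, "A marginal bound on entanglement cost and classical capacity," arXiv:2612.24962.

[12] B. M. Terhal, M. Horodecki, D. W. Leung, and D. P. DiVincenzo, J. Math. Phys. **43**, 4286 (2002).

[13] M. Hayashi, Phys. Rev. A **73**, 060301(R) (2006).

[14] A. Winter, "Secret, public and quantum correlation cost of triples of random variables," Proc. IEEE ISIT (2005).

[15] R. Jain, Y. Shi, Z. Wei, and S. Zhang, IEEE Trans. Inf. Theory **59**, 5171 (2013).

[16] J. Chen and A. Winter, "Non-additivity of the entanglement of purification (beyond reasonable doubt)," arXiv:1206.1307.

[17] A. Krohn-Grimberghe, "The entanglement of purification is not additive," arXiv:2609.29539.

[18] Z. Baghali Khanian and A.-R. Negari, "Entanglement of purification for Werner states: Canonical purification and nonadditivity," arXiv:2610.03630.

[19] A. M. Polloreno, "A Koashi–Imoto criterion for Holevo-rate visible compression," arXiv:2611.33129.

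[20] A.-R. Negari and Z. Baghali Khanian, "Rényi entanglement of purification is non-additive," arXiv:2608.28897.

[21] G. Mazzola, R. Renner, and D. Sutter, "Replica entanglement equals entanglement cost," arXiv:2612.25104.

[22] P. M. Hayden, M. Horodecki, and B. M. Terhal, J. Phys. A **34**, 6891 (2001).

[23] M. J. Donald, M. Horodecki, and O. Rudolph, J. Math. Phys. **43**, 4252 (2002).

[24] A. Winter, Commun. Math. Phys. **347**, 291 (2016), Corollary 4.

[25] P. E. Frenkel, Quantum **7**, 1102 (2023).

[26] N. Datta and R. Renner, IEEE Trans. Inf. Theory **55**, 2807 (2009).

[27] R. G. Douglas, Proc. Amer. Math. Soc. **17**, 413 (1966).

[28] M. McKague, M. Mosca, and N. Gisin, Phys. Rev. Lett. **102**, 020505 (2009).
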